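\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage[inline]{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathcal P}
\newcommand{\D}{\mathcal D}
\newcommand{\EE}{\mathcal E}
\newcommand{\FF}{\mathcal F}
\newcommand{\KK}{\mathcal K}
\newcommand{\Sw}{\mathcal S}
\newcommand{\Id}{\mathbf I}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Aff}{Aff}
\DeclareMathOperator{\GL}{GL}
\DeclareMathOperator{\chol}{chol}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vol}{vol}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
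\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{WHICH INVARIANCES ALLOW UNBIASED GRADIENTS?\\ AFFINE GROUPS, WHITENING, AND BATCHES OF FIXED SIZE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A divergence used for learning should ignore irrelevant changes of coordinates, detect every other difference, and have a gradient that can be estimated without bias from a batch of fixed size. For compactly supported laws with invertible covariance, we prove that a group of affine maps allows such a divergence if and only if it is closed and its elements of finite order have bounded order. For laws with finite variance, we give the corresponding classification of closed groups with finitely many components. Scale invariance requires exactly three samples, in every dimension. Among scale stable whitening processes based on the covariance, only those of Cholesky type are compatible with unbiased gradients; they are so for exponentially decaying laws, with $4n$ samples in dimension $n$. Finally, no scale invariant divergence with such a gradient is equivalent, even up to powers, to a whitened Wasserstein distance.
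\end{abstract}

\textbf{keywords.} Divergence measures, Scale Invariance, Unbiased gradients, Whitening, Energy Distance, John ellipsoid, Reconstruction of types.

\section{Introduction}

A statistical model is usually trained by lowering a divergence between the model and the law of the data. That law is seen only through a batch of samples, so the gradient has to be estimated, and a biased estimate can drive the training to the wrong model \cite{Bellemare}. The data also carry conventions, such as units of measurement, on which the comparison should not depend.

Auricchio, Brigati, Giudici, and Toscani \cite{ABGT} collected these requirements in a list of desiderata, which includes the metric axioms, scale invariance, an unbiased gradient, and equivalence between divergences up to powers. The squared Energy Distance has an unbiased gradient and is comparable with the Wasserstein distance, but it depends on the units. They proposed to remove this dependence by whitening both arguments. However, the whitening matrix depends on the unknown law, and estimating it from the batch introduces a bias (see Remark \ref{rem:gap}). This leaves a basic question: \emph{which invariances are compatible with an unbiased gradient?}

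In this paper, we study this question for groups of affine maps of $\R^n$ and laws with invertible covariance. We call a group \emph{admissible} if some invariant divergence distinguishes all its orbits and has a gradient that is the expectation of a statistic of a fixed number of samples. The divergence and the statistic are otherwise arbitrary.

Our main result, Theorem \ref{thm:bounded}, concerns compactly supported laws. It states that an arbitrary subgroup of the affine group is admissible if and only if it is closed and its elements of finite order have bounded order. Translations, scalings, triangular maps, and $\GL(n,\Z)$ are admissible, while no group containing a circle of rotations is. The proof gives an explicit batch size. It first recovers the volume scale by Fourier analysis, and then uses the contact points of John's ellipsoid to reduce the group to a finite one. When the laws are only required to have finite variance, the answer changes: a closed group with finitely many components is admissible if and only if each of its nontrivial one-parameter subgroups grows exponentially in at least one direction of time (Theorem \ref{thm:variance}).

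We then return to the setting of Ref.~\cite{ABGT}. For laws with finite variance, an explicit Energy Distance between normalized triples of samples is scale invariant, separates the orbits, and has an unbiased gradient; pairs never suffice (Theorem \ref{thm:three}). For laws with exponential tails, a scale stable whitening process based on the covariance is compatible with unbiased gradients if and only if it is the Cholesky whitening, up to the order of the coordinates and a fixed orthogonal map (Theorems \ref{thm:chol} and \ref{thm:whitening}). This excludes the ZCA-cor whitening for $n\ge2$. Lastly, scale invariance, an unbiased gradient, and equivalence with the whitened Wasserstein distance cannot hold together. On a class of uniformly bounded and nondegenerate laws, the best control that a bounded divergence with the first two properties can give is logarithmic, and triples attain it (Theorem \ref{thm:wass}).

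Our question is tied to a classical problem of mathematical statistics, which we recall first.

\section{The legacy of the problem of types}

A question going back to Kolmogorov asks whether the law of a normalized sample determines the underlying distribution up to the normalizing group; see Chapter 13 of Ref.~\cite{KLR}. For translations, three observations suffice when the characteristic function vanishes on no open set. This goes back to Kovalenko and is closely related to Kotlarski's lemma \cite{Kotlarski}. For location and scale on the line, Prokhorov \cite{Prokhorov} obtained uniqueness from six observations under an integrability condition, and Zinger and Kagan \cite{ZK} gave further sufficient conditions. Rukhin \cite{Rukhin} gave sufficient conditions for compact groups and for motions of the plane. Small \cite{Small} showed that the type of a law on the line is determined when all sample sizes are used together.

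In harmonic analysis, the same question is asked about higher-order autocorrelations. Jaming and Kolountzakis \cite{JK}, building on Ref.~\cite{CW}, proved uniqueness on the line under a one-sided tail condition. They also showed, by modulating band-limited functions, that no fixed order suffices in general. Lemma \ref{lem:triple} and the weights used in Theorem \ref{thm:necessary} are adaptations of these classical arguments.

For noncommutative groups, the fixed-order results known to us concern particular groups or require a nondegeneracy condition on the signal. Kakarala \cite{Kakarala} used Tannaka--Krein duality on compact groups, assuming invertible Fourier coefficients, and we borrow his multiplicativity argument in Theorem \ref{thm:chol}. Edidin and Satriano \cite{ES} treated generic band-limited functions. Balanov, Bendory, and Edidin \cite{BBE} reduced rigid motions to rotations by means of two antipodal boundary points, for signals supported in a ball and with nonzero antipodal correlation. Theirs is the closest precedent for our use of contact points. Theorem \ref{thm:bounded} covers every affine group and every compactly supported law with invertible covariance, and its condition is necessary as well as sufficient.

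In machine learning, Energy Distances between laws of whole batches appear in Ref.~\cite{Salimans}, and minibatch transport losses are studied in Ref.~\cite{Fatras}. The polynomial structure of functionals with an unbiased estimator is due to Halmos \cite{Halmos}; it was applied to training losses in Ref.~\cite{Binkowski}.

\section{The Requirements}

In this section, we fix the properties under study and describe the divergences that realize them.

All laws on $\R^n$ that we compare have a finite and invertible covariance matrix $\Sigma_\mu$. We denote the set of these laws by $\PP_2$. The subset $\PP_{\exp}$ consists of those with $\int e^{\epsilon|x|}d\mu<\infty$ for some $\epsilon>0$, and $\PP_c$ of those with compact support. The letter $\PP$ stands for any of these three convex classes.

Let $G$ be a subgroup of the group $\Aff(n)$ of invertible affine maps, and write $g\mu$ for the image of $\mu$ under $g$. If $G\subset\GL(n)$, we set $m=n$. Otherwise we set $m=n+1$ and identify $x$ with $(1,x)$. In both cases $G\subset\GL(m)$, and the support of each $\mu\in\PP$ spans $\R^m$. A \emph{batch} $\bx=(x_1,\dots,x_N)$ is regarded as a matrix with columns $x_i$, so that $g\bx=(gx_1,\dots,gx_N)$.

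\subsection{Invariance and Unbiased Gradients}

By a divergence we mean a function $\D:\PP\times\PP\to[0,\infty)$ with $\D(\mu,\mu)=0$.

\begin{definition}[Invariance]
A divergence is \emph{$G$-invariant} if $\D(g\mu,g'\nu)=\D(\mu,\nu)$ for all $g,g'\in G$. It is \emph{faithful} if, in addition, $\D(\mu,\nu)=0$ implies $\nu\in G\mu$.
\end{definition}

When $G$ is the group of positive diagonal matrices, this invariance is the \emph{scale invariance} of Ref.~\cite{ABGT}.

\begin{definition}[Unbiased Gradient]\label{def:unbiased}
A divergence has an \emph{unbiased gradient with batch size $N$} if the following holds. For every family $(\nu_\theta)_{\theta\in[0,1]}$ in $\PP$ that is differentiable in total variation, and for every $\theta$, there is a Borel function $L:(\R^n)^N\to\R$ such that
\begin{equation}\label{eq:unbiased}
L\in L^1(\mu^{\otimes N}),\qquad \int L\,d\mu^{\otimes N}=\partial_\theta\D(\mu,\nu_\theta)\qquad\text{for all }\mu\in\PP.
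\end{equation}
\end{definition}

\begin{definition}[Admissible Group]
The group $G$ is \emph{admissible on $\PP$ with batch size $N$} if some faithful $G$-invariant divergence on $\PP$ has an unbiased gradient with batch size $N$. It is \emph{admissible on $\PP$} if this holds for some $N$.
\end{definition}

\begin{remark}
Refs.~\cite{ABGT,Bellemare} prescribe the estimator $L=F(\mu_N)$, where $F=\partial_\theta\D(\cdot,\nu_\theta)$ and $\mu_N$ is the empirical measure. Definition \ref{def:unbiased} allows any estimator, and our positive results use this freedom, which is needed. Suppose that $F(\mu)=\E F(\mu_N)$ holds for all laws, empirical measures included. Repeated resampling of $\mu_N$ is a finite Markov chain that is absorbed at $\delta_x$ with probability $\mu_N(\{x\})$, and $F$ is a martingale along it. Hence $F(\mu)=\int F(\delta_x)d\mu(x)$, so batch size one would suffice. For faithful scale invariant divergences, Theorem \ref{thm:three} excludes this.
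\end{remark}

\subsection{The Batch Energy Distances}

For compactly supported laws $P,P'$ on $\R^k$, the Energy Distance satisfies \cite{SR}
\begin{equation}\label{eq:energy}
\EE^2(P,P')=-\iint|y-y'|\,d(P-P')(y)\,d(P-P')(y')
=c_k\int_{\R^k}\frac{|\hat P(\xi)-\hat P'(\xi)|^2}{|\xi|^{k+1}}\,d\xi ,
\end{equation}
with $c_k>0$. In particular, $\EE$ is a metric.

\begin{definition}
A \emph{normalization} for $G$ is a Borel map $\Phi:(\R^n)^N\to\R^k$ with $\Phi(g\bx)=\Phi(\bx)$ for all $g\in G$. It is \emph{complete on $\PP$} if, for $\mu,\nu\in\PP$, the equality $\Phi_\#\mu^{\otimes N}=\Phi_\#\nu^{\otimes N}$ implies $\nu\in G\mu$.
\end{definition}

Composition with $y\mapsto y/(1+|y|)$ makes a normalization bounded and preserves completeness.

\begin{theorem}\label{thm:batch}
Let $\Phi$ be a bounded normalization of batches of size $N$. Then
\[
\D_\Phi(\mu,\nu)=\EE^2\big(\Phi_\#\mu^{\otimes N},\Phi_\#\nu^{\otimes N}\big)
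\]
is $G$-invariant and has an unbiased gradient with batch size $N$. If $\Phi$ is complete on $\PP$, then $\sqrt{\D_\Phi}$ is a metric on $\PP/G$, and $G$ is admissible on $\PP$ with batch size $N$.
\end{theorem}

\begin{proof}
Up to a term that depends only on $\mu$, the number $\D_\Phi(\mu,\nu_\theta)$ is the $\mu^{\otimes N}$-expectation of
\[
2\int|\Phi(\bx)-\Phi(\by)|\,d\nu_\theta^{\otimes N}(\by)-\iint|\Phi(\by)-\Phi(\by')|\,d\nu_\theta^{\otimes N}(\by)\,d\nu_\theta^{\otimes N}(\by').
\]
The tensor powers of $\nu_\theta$ are differentiable in total variation and $\Phi$ is bounded. Hence this expression is differentiable in $\theta$, uniformly in $\bx$, and its derivative satisfies \eqref{eq:unbiased}. The other claims follow from \eqref{eq:energy}.
\end{proof}

\section{What a Batch Cannot See}

In this section, we derive necessary conditions for admissibility. If $\D$ has an unbiased gradient, let $\FF_\D$ be the set of functionals
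\[
F(\mu)=\partial_\theta\D\big(\mu,(1-\theta)\nu_0+\theta\nu_1\big),\qquad \nu_0,\nu_1\in\PP,\quad\theta\in[0,1].
\]
Each has the form $F(\mu)=\int L\,d\mu^{\otimes N}$, and we always take the \emph{kernel} $L$ symmetric in $x_1,\dots,x_N$.

\begin{lemma}\label{lem:kernel}
Let $\D$ have an unbiased gradient.
\begin{enumerate}[label=(\roman*)]
\item The kernel of each $F\in\FF_\D$ is bounded on bounded sets.
\item If $g\in\Aff(n)$ and $F(g\mu)=F(\mu)$ for all $\mu\in\PP$, then $L(g\bx)=L(\bx)$ for all $\bx$.
\item If $F(\mu)=F(\nu)$ for all $F\in\FF_\D$, then $\D(\mu,\nu)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Otherwise there is a bounded sequence of batches with $|L(\bx^j)|\ge j(2^{j+1}N)^N$. Let $\eta_j$ be the empirical measure of $\bx^j$, fix $\rho\in\PP_c$, and set $\mu=\rho/2+\sum_{j\ge1}2^{-j-1}\eta_j$. Then $\mu\in\PP_c$ and $\int|L|\,d\mu^{\otimes N}\ge j$ for every $j$, a contradiction.

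(ii) Take a finite set that contains the $x_i$ and spans $\R^n$ affinely. For laws with this support, $F(g\mu)-F(\mu)$ is a homogeneous polynomial in the weights. It vanishes on the open simplex, hence identically. One of its coefficients is a positive multiple of $L(g\bx)-L(\bx)$.

(iii) For $\nu_\theta=(1-\theta)\mu+\theta\nu$, the function $\D(\mu,\nu_\theta)-\D(\nu,\nu_\theta)$ has derivative zero. Its values at the endpoints give $-\D(\nu,\mu)=\D(\mu,\nu)$, so both vanish.
\end{proof}

We call a law \emph{rigid} if it has a density and compact support, and is preserved by no affine map other than the identity. An example is a law on a simplex whose density is affine and takes distinct values at the vertices. Its affine images are rigid and have every possible covariance.

We also need an estimate for laws on $\Z$. For independent variables $J_1,\dots,J_N$ with law $a$ on a cyclic group, the probability that $J_i-J_1=j_i-j_1$ for all $i$ is
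\[
R_a(j_1,\dots,j_N)=\sum_t\prod_{i=1}^Na(j_i+t).
\]
Let $w$ be a law on $\Z$ whose transform $\hat w(s)=\sum_jw(j)e^{-ijs}$ vanishes at $\pi$. Then $w_\pm(j)=(1\pm(-1)^j)w(j)$ are laws, and
\begin{equation}\label{eq:parity}
|R_{w_+}-R_{w_-}|\le 2^N\sup_{\pi/N\le|s|\le\pi}|\hat w(s)| .
\end{equation}
Indeed, both terms vanish unless the $j_i$ have the same parity, and in that case their difference is $\pm2^N\sum_t(-1)^t\prod_iw(j_i+t)$. The sum is the average of $\prod_k e^{ij_ks_k}\hat w(s_k)$ over the $s_k\in[-\pi,\pi]$ with $s_1+\dots+s_N\equiv\pi$ modulo $2\pi$. At least one of these frequencies has modulus at least $\pi/N$, and $|\hat w|\le1$.

\begin{theorem}\label{thm:necessary}
Let $G$ be admissible on $\PP$ with batch size $N$. Then:
\begin{enumerate}[label=(\roman*)]
\item $G$ is closed in $\Aff(n)$;
\item each element of $G$ of finite order has order at most $N$;
\item if $\PP=\PP_2$, each element of infinite order has an eigenvalue of modulus different from one.
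\end{enumerate}
\end{theorem}

\begin{proof}
Let $\D$ be a divergence that makes $G$ admissible. By Lemma \ref{lem:kernel}, the kernels of all $F\in\FF_\D$ are locally bounded and $G$-invariant.

(i) Let $g_j\in G$ converge to $g\in\Aff(n)$, and let $\mu$ be rigid. Then $g_j\mu\to g\mu$ in total variation, with supports in a fixed compact set. Thus $F(g\mu)=F(\mu)$ for all $F\in\FF_\D$, and $\D(\mu,g\mu)=0$. Faithfulness and rigidity give $g\in G$.

For the other claims, fix $h\in G$, and let $C$ be $\Z/p\Z$ if $h$ has order $p$ and $\Z$ if it has infinite order. Choose affinely independent points $z_0,\dots,z_n$ such that the points $h^jz_l$, $j\in C$, are all distinct. This excludes only a null set of choices. Let $Z$ be uniform on $\{z_0,\dots,z_n\}$, let $J$ be independent with law $a$ on $C$, and let $\mu_a$ be the law of $h^JZ$. If $\mu_a\in\PP$, invariance of the kernel gives
\[
F(\mu_a)=\E L\big(Z_1,h^{J_2-J_1}Z_2,\dots,h^{J_N-J_1}Z_N\big),
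\]
which depends only on $R_a$. On the other hand, the largest atom of $\mu_a$ has mass $\max a/(n+1)$, and this mass is preserved by affine maps. So we contradict faithfulness if we find $a,b$ with $\mu_a,\mu_b\in\PP$, $R_a=R_b$, and $\max a\ne\max b$.

(ii) Suppose that $p>N$, and let $a_\phi(j)=(1+\cos(2\pi j/p+\phi))/p$. Then $R_{a_\phi}$ is the sum of a trigonometric polynomial of degree at most $N$ over the $p$ equally spaced angles $2\pi t/p+\phi$. It is therefore independent of $\phi$. However, $\max a_0>\max a_{\pi/p}$.

(iii) Suppose that $h$ has infinite order and that all its eigenvalues have modulus one. Then $\|h^j\|$ grows at most polynomially in $|j|$. Take a smooth, even, nonzero function $\eta\ge0$ supported in $|s|<\pi/(2N)$, and define $w$ by $\hat w=\eta*\eta/(\eta*\eta)(0)$ on $[-\pi,\pi]$. Then $w(j)$ is a positive multiple of $(\int\eta(s)\cos(js)\,ds)^2$. Thus $w$ is a law, decays faster than every power, and has its only maximum at $0$. The laws $\mu_{w_\pm}$ have all moments, $R_{w_+}=R_{w_-}$ by \eqref{eq:parity}, and $\max w_+>\max w_-$.
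\end{proof}

\section{The Admissible Groups}

In this section, we construct complete normalizations. We begin with the tools, and then treat bounded data and data with finite variance.

\subsection{Recovering the Scales}

\begin{lemma}\label{lem:triple}
Let $\rho\ne0$ be a finite positive measure on $\R^d$ with $\int e^{t_j}d\rho(t)<\infty$ for $j=1,\dots,d$. Then $\hat\rho\ne0$ on a dense open set. If $\rho'$ is a finite positive measure, and $\rho^{\otimes3}$ and $\rho'^{\otimes3}$ have the same image under $(t,t',t'')\mapsto(t'-t,t''-t)$, then $\rho'$ is a translate of $\rho$.
\end{lemma}

\begin{proof}
Let $\Delta$ be the simplex with vertices $0,e_1,\dots,e_d$. The function $M(\zeta)=\int e^{\zeta\cdot t}d\rho$ is continuous on $\Delta+i\R^d$ and holomorphic in its interior. Suppose that $M(i\xi)=0$ for all $\xi$ in an open ball $V$, and fix $b$ in the interior of $\Delta$. For $\xi\in V$, the function $z\mapsto M(zb+i\xi)$ is holomorphic for $0<\operatorname{Re}z<1$, is continuous on the closed strip, and vanishes on a segment of the imaginary axis. By Schwarz reflection it vanishes identically. Thus $M=0$ on $b+iV$, and hence on the whole tube. This contradicts $M(b)>0$.

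The hypothesis on $\rho'$ reads
\[
\hat\rho(s)\hat\rho(t)\overline{\hat\rho(s+t)}=\hat\rho'(s)\hat\rho'(t)\overline{\hat\rho'(s+t)} .
\]
Taking $s=t=0$, and then $t=0$, gives $|\hat\rho|=|\hat\rho'|$. On $O=\{\hat\rho\ne0\}$, the continuous unimodular function $v=\hat\rho'/\hat\rho$ satisfies $v(s+t)=v(s)v(t)$ whenever all three arguments lie in $O$. Therefore $v(s)=e^{-ia\cdot s}$ for some $a\in\R^d$ and $|s|<\epsilon$. It follows that $v(s)e^{ia\cdot s}$ has the same value at any two points of $O$ at distance less than $\epsilon$. Since $O$ is dense, this value is always one.
\end{proof}

\begin{definition}[Frame]
A \emph{frame of length $\ell$} for $G$ consists of a $G$-invariant Borel set $A\subset(\R^m)^\ell\setminus\{0\}$ and a Borel map $\kappa:A\to G$ with $\kappa(g\bx)=g\kappa(\bx)$.
\end{definition}

For a longer batch, the expressions $\bx\in A$ and $\kappa(\bx)$ refer to its first $\ell$ points. A frame gives, for each $N\ge\ell$, the normalization
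\begin{equation}\label{eq:frame}
\Phi_N(\bx)=\kappa(\bx)^{-1}\bx\quad\text{if }\bx\in A,\qquad\Phi_N(\bx)=0\quad\text{otherwise}.
\end{equation}
Every $G$-invariant function $\Psi$ that vanishes for $\bx\notin A$ satisfies $\Psi=\Psi\circ\Phi_N$. Its expectation is thus determined by the law of $\Phi_N$.

\begin{lemma}\label{lem:scales}
Let $G$ be closed, with a frame $(A,\kappa)$ of length $\ell$. Let $\chi:G\to\R^d$ be a continuous homomorphism, and set $\tau=\chi\circ\kappa$. Suppose that a $G$-invariant Borel set $A_0\subset A$ satisfies
\[
\mu^{\otimes\ell}(A_0)>0,\qquad\int_{A_0}e^{\tau_j}\,d\mu^{\otimes\ell}<\infty\quad(j=1,\dots,d).
\]
Let $k\ge2\ell$, and suppose that $\Phi_{\ell+k}$ has the same law for samples from $\mu$ and from $\nu$. Then, after replacing $\nu$ by an element of $G\nu$, there is a coupling $(\bX,\bY)$ of the conditional laws $\mu^{\otimes k}(\cdot\,|A)$ and $\nu^{\otimes k}(\cdot\,|A)$ such that
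\[
\bY=h\bX\quad\text{almost surely, for a random }h\in\ker\chi .
\]
\end{lemma}

\begin{proof}
Let $\rho,\rho'$ be the images under $\tau$ of $\mu^{\otimes\ell},\nu^{\otimes\ell}$ restricted to $A_0$. A batch of size $\ell+k$ begins with three blocks of length $\ell$. The event that all three lie in $A_0$ is invariant, and so are the differences of their values of $\tau$. By Lemma \ref{lem:triple}, $\rho'$ is a translate of $\rho$. Both measures are concentrated on the $\sigma$-compact group $\chi(G)$, so the translation vector belongs to $\chi(G)$. Replacing $\nu$ by a suitable $g\nu$, we may assume that $\rho'=\rho$.

Now split a batch as $(\bz,\bx)$, with lengths $\ell$ and $k$. For bounded Borel $f$ and $\xi\in\R^d$, the function
\[
\one_{A_0}(\bz)\,\one_A(\bx)\,e^{i\xi\cdot(\tau(\bx)-\tau(\bz))}f(\Phi_k(\bx))
\]
is invariant. Its expectation under $\mu$ is $\hat\rho(\xi)\int_Ae^{i\xi\cdot\tau}f(\Phi_k)\,d\mu^{\otimes k}$, and likewise under $\nu$. We cancel $\hat\rho(\xi)$ on a dense set and extend by continuity. Thus $A$ has the same probability for both laws, and $(\tau,\Phi_k)$ has the same conditional law. Gluing along this common law gives a coupling with $\tau(\bX)=\tau(\bY)$ and $\Phi_k(\bX)=\Phi_k(\bY)$. We take $h=\kappa(\bY)\kappa(\bX)^{-1}$.
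\end{proof}

The last tool removes a finite ambiguity.

\begin{lemma}\label{lem:finite}
If laws $P_1,\dots,P_q,P_1',\dots,P_q'$ on a Euclidean space satisfy $\sum_iP_i^{\otimes q}=\sum_iP_i'^{\otimes q}$, then $P_1'=P_i$ for some $i$.
\end{lemma}

\begin{proof}
For bounded continuous $f$, the lists $(\int f\,dP_i)_i$ and $(\int f\,dP'_i)_i$ have the same first $q$ power sums. By Newton's identities, they agree up to order. Hence the $q$ subspaces $\{f:\int f\,dP_i=\int f\,dP_1'\}$ cover the space of bounded continuous functions. A real vector space is not a finite union of proper subspaces.
\end{proof}

\subsection{Bounded Data}

We use the following three classical facts.
\begin{enumerate}[label=(\alph*)]
\item (John \cite{John,Ball}.) A compact set $K$ spanning $\R^m$ lies in a unique ellipsoid $E(K)$ of least volume among those centred at the origin. There is a spanning subset $K_0\subset K$, with at most $m(m+1)/2$ points, such that $E(K_0)=E(K)$.
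\item (Burnside; see \S9 of Ref.~\cite{Lam}.) If all elements of a subgroup of $\GL(m)$ satisfy $g^s=\Id$, then it has at most $s^{m^3}$ elements.
\item (Borel sections \cite{Mackey}.) For a closed subgroup $G\subset\GL(m)$, there is a Borel map $\kappa:\GL(m)\to G$ with $\kappa(g\bx)=g\kappa(\bx)$.
\end{enumerate}

\begin{theorem}\label{thm:bounded}
A subgroup $G\subset\Aff(n)$ is admissible on $\PP_c$ if and only if it is closed and its elements of finite order have bounded order. In this case the finite subgroups of $G$ have a largest order $q$, and $G$ has a complete normalization on $\PP_c$ with batch size
\[
N=\frac{m(m+3)}2+q .
\]
\end{theorem}

\begin{proof}
Necessity is contained in Theorem \ref{thm:necessary}. Conversely, assume the two conditions. A compact subgroup of $G$ is a Lie group that contains no circle, so it is finite. By (b), the orders of the finite subgroups are bounded.

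Set $r=m(m+1)/2$ and $k=r+q$, so that $k\ge2m$ and $N=m+k$. We use the frame of length $m$ given by (c), with $A=\GL(m)$. Let $\mu,\nu\in\PP_c$ give the same law to $\Phi_N$. We prove that $\nu\in G\mu$.

\textbf{Step 1: the volume scale.} Let $\chi(g)=\log|\det g|$. The function $\tau(\bx)-\log|\det\bx|$ is $G$-invariant on $A$. For large $C$, the set $A_0$ on which it is at most $C$ has positive $\mu^{\otimes m}$-measure. There we have $e^\tau\le e^C|\det\bx|$, which is integrable. By Lemma \ref{lem:scales}, we may assume that there is a coupling $\bY=h\bX$ of $\mu^{\otimes k}(\cdot\,|A)$ and $\nu^{\otimes k}(\cdot\,|A)$ with
\[
h\in H:=\{g\in G:|\det g|=1\}.
\]
Notice that $H$ is closed in the space of all $m\times m$ matrices.

\textbf{Step 2: the ellipsoids agree.} Let $K,K'$ be the supports of $\mu,\nu$, and set $E=E(K)$ and $E'=E(K')$. We claim that for each $\bx\in K^k$ with $\bx\in A$ there is $h\in H$ with $h\bx\in K'^k$. Indeed, $A$ is open, so $\bx$ lies in the support of the law of $\bX$. Hence there are $\bx^j\to\bx$ and $h_j\in H$ with $h_j\bx^j\in K'^k$. The first $m$ columns of $\bx$ form a basis and $K'$ is compact, so the $h_j$ are bounded. Any limit point proves the claim. The claim also holds with $K$ and $K'$ exchanged.

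List the points of the set $K_0$ in (a), with repetitions if needed, as $\bz=(z_1,\dots,z_r)$, so that the first $m$ form a basis. Extending $\bz$ by arbitrary points of $K$, we obtain $h_0\in H$ that maps every $z_i$ into $K'$. The ellipsoid $h_0^{-1}E'$ contains $K_0$, so $\vol E'\ge\vol E$. By symmetry the volumes are equal, and uniqueness gives $h_0^{-1}E'=E$. We replace $\nu$ by $h_0^{-1}\nu$. The coupling of Step 1 persists, and now $K\cup K'\subset E$.

\textbf{Step 3: the contact points fix the transformation.} The group $\Gamma=\{g\in H:gE=E\}$ is compact, so it has at most $q$ elements. If $g\in H$ maps every $z_i$ into $E$, then $g^{-1}E$ contains $K_0$ and has the volume of $E$. Hence $g\in\Gamma$.

Let $B_\epsilon\subset(\R^m)^r$ be the open ball of radius $\epsilon$ about $\bz$, with $\epsilon$ small enough that its closure lies in $A$. Define
\[
H_\epsilon=\{g\in H:\ g\bz'\in E^r\text{ for some }\bz'\in B_\epsilon\}.
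\]
These sets are bounded and decrease as $\epsilon\downarrow0$. Every limit point of elements $g_\epsilon\in H_\epsilon$, as $\epsilon\to0$, belongs to $H$ and maps $\bz$ into $E^r$. Consequently,
\begin{equation}\label{eq:pin}
\sup_{g\in H_\epsilon}\operatorname{dist}(g,\Gamma)\longrightarrow0\qquad\text{as }\epsilon\to0 .
\end{equation}

\textbf{Step 4: the remaining samples.} Write $\bX=(\bX',\bX'')$ and $\bY=(\bY',\bY'')$, with blocks of lengths $r$ and $q$. The set $HB_\epsilon$ is open, $H$-invariant, contained in $A$, and of positive $\mu^{\otimes r}$-measure. Since $\bY'=h\bX'$, the events $\{\bX'\in HB_\epsilon\}$ and $\{\bY'\in HB_\epsilon\}$ coincide almost surely. Conditionally on this event, $\bX''$ therefore has law $\mu^{\otimes q}$ and $\bY''=h\bX''$ has law $\nu^{\otimes q}$.

On the same event, write $\bX'=g\bz'$ with $g\in H$ and $\bz'\in B_\epsilon$. Both $g$ and $hg$ lie in $H_\epsilon$. By \eqref{eq:pin}, the distance from $h=(hg)g^{-1}$ to $\Gamma$ tends to zero uniformly. Let $f$ be a continuous $\Gamma$-invariant function on $(\R^m)^q$. By uniform continuity on compact sets, $f(\bY'')-f(\bX'')$ tends to zero uniformly on our event, so $\int f\,d\mu^{\otimes q}=\int f\,d\nu^{\otimes q}$. In other words,
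\[
\sum_{\gamma\in\Gamma}(\gamma\mu)^{\otimes q}=\sum_{\gamma\in\Gamma}(\gamma\nu)^{\otimes q}.
\]
Taking the marginal of the first $|\Gamma|$ points and applying Lemma \ref{lem:finite}, we obtain $\nu\in\Gamma\mu$. Thus $\Phi_N$ is complete, and Theorem \ref{thm:batch} concludes the proof.
\end{proof}

\begin{remark}
On the line, the formula gives $N=3$ for scale and $N=6$ for location and scale, which are the classical sample sizes. For a cyclic group of order $q$, Theorem \ref{thm:necessary} gives $N\ge q$, so the term $q$ cannot be removed. We do not claim that the formula is optimal for every group.
\end{remark}

\subsection{Data with Finite Variance}

With unbounded data there are no contact points, and Theorem \ref{thm:necessary}(iii) gives a further obstruction. For groups with finitely many components, there are no others.

\begin{theorem}\label{thm:variance}
Let $G\subset\Aff(n)$ be closed, of dimension $d$, with $q<\infty$ connected components. Then $G$ is admissible on $\PP_2$ if and only if every nonzero matrix in its Lie algebra $\mathfrak g$ has an eigenvalue with nonzero real part. In this case the identity component $G^\circ$ is isomorphic to $\R^d$, and the batch size $q\max\{3d,1\}$ suffices.
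\end{theorem}

\begin{proof}
If $0\ne S\in\mathfrak g$ has purely imaginary spectrum, then $e^{tS}$ has infinite order for all but countably many $t$, and its eigenvalues have modulus one. Theorem \ref{thm:necessary}(iii) gives necessity.

Assume now the spectral condition. We use standard structure theory \cite{Knapp}. A nonzero real semisimple matrix algebra contains a nonzero element with purely imaginary spectrum, namely any nonzero element of the compact part of a Cartan decomposition. By the Levi decomposition, $\mathfrak g$ is therefore solvable. By Lie's theorem, $[\mathfrak g,\mathfrak g]$ consists of nilpotent matrices, so it is zero. Moreover, $e^S=\Id$ forces $S$ to have imaginary spectrum. Hence $\exp:\mathfrak g\to G^\circ$ is an isomorphism.

Suppose that $d\ge1$. The eigenvalues of $S\in\mathfrak g$ are the values $\lambda(S)$ of finitely many linear maps $\lambda:\mathfrak g\to\mathbb C$, the weights, and each weight has a common left eigenvector. By hypothesis, the real parts of the weights span $\mathfrak g^*$. Choose $\lambda_1,\dots,\lambda_d$ whose real parts form a basis, and nonzero linear maps $u_j:\R^m\to\mathbb C$ with $u_j(e^Sx)=e^{\lambda_j(S)}u_j(x)$. Then $\chi(e^S)=(\operatorname{Re}\lambda_j(S))_j$ is an isomorphism from $G^\circ$ to $\R^d$, and
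\[
A=\{(x_1,\dots,x_d):u_j(x_j)\ne0\text{ for all }j\},\qquad\kappa(\bx)=\chi^{-1}\big((\log|u_j(x_j)|)_j\big)
\]
is a frame for $G^\circ$. For $\mu\in\PP_2$, the set $A$ has positive probability and $e^{\tau_j}=|u_j(x_j)|$ is integrable. Lemma \ref{lem:scales} applies with $A_0=A$ and $k=2d$. Since $\ker\chi$ is trivial, it gives $\bY=\bX$, and the last points of these batches have laws $\nu$ and $\mu$. Thus $\Phi^\circ=\Phi_{3d}$ is complete for $G^\circ$. If $d=0$, take $\Phi^\circ(x)=x$. Let $N_0=\max\{3d,1\}$.

Finally, let $\gamma_1=\Id,\gamma_2,\dots,\gamma_q$ represent the components of $G$. Split a batch into $q$ blocks $\bx^1,\dots,\bx^q$ of size $N_0$, and form the vectors
\[
v_i=\big(\Phi^\circ(\gamma_i\bx^1),\dots,\Phi^\circ(\gamma_i\bx^q)\big),\qquad i=1,\dots,q .
\]
The group $G$ permutes these vectors, so their lexicographically sorted list is a normalization for $G$. Its law determines the sum of the laws of the $v_i$, which is $\sum_iP_i^{\otimes q}$ with $P_i=\Phi^\circ_\#(\gamma_i\mu)^{\otimes N_0}$. By Lemma \ref{lem:finite} and the completeness of $\Phi^\circ$, this normalization is complete.
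\end{proof}

\section{Scale Invariance and Whitening}

In this section, we specialize to the invariances of Ref.~\cite{ABGT}. Here the normalizations are explicit, and the batch size grows at most linearly with the dimension.

\subsection{Three Samples}

For a triple $\bx=(x,y,z)$ of points of $\R^n$, let $\Phi^{sc}(\bx)$ be the $n\times3$ matrix with rows
\[
\frac{(x_j,y_j,z_j)}{\sqrt{x_j^2+y_j^2+z_j^2}},\qquad j=1,\dots,n,
\]
where a zero row is left unchanged. We write $\D_{sc}=\D_{\Phi^{sc}}$.

\begin{theorem}\label{thm:three}
For every $n$, the divergence $\D_{sc}$ is scale invariant and faithful on $\PP_2$, and has an unbiased gradient with batch size three. No faithful scale invariant divergence, even on $\PP_c$, has an unbiased gradient with batch size two.
\end{theorem}

\begin{proof}
By Theorem \ref{thm:batch}, the first claim reduces to the completeness of $\Phi^{sc}$. Suppose that $\mu$ and $\nu$ give it the same law. Every bounded scale invariant Borel function $\Psi$ of a triple satisfies $\Psi=\Psi\circ\Phi^{sc}$, so it has the same expectation under both.

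Let $\rho_j\ne0$ be the image of $\mu$, restricted to $\{x_j\ne0\}$, under $\log|x_j|$. Primes denote the corresponding objects for $\nu$. By Lemma \ref{lem:triple}, we can rescale the coordinates of $\nu$ so that $\rho_j'=\rho_j$ for all $j$.

For a sign pattern $\sigma\in\{-1,0,1\}^n$, let $O_\sigma$ be the set of points with these signs. We have $\mu(O_\sigma)=\nu(O_\sigma)$. Suppose that this mass is positive and $\sigma\ne0$. The restriction of $\mu$ to $O_\sigma$ is determined by its image $\rho_\sigma$ under $(\log|x_j|)_{\sigma_j\ne0}$. By Lemma \ref{lem:triple}, $\rho'_\sigma$ is a translate of $\rho_\sigma$. For $\sigma_j\ne0$, consider the invariant function
\[
\one_{O_\sigma}(x)\,\one_{\{y_j\ne0\}}\,e^{i\xi\log|x_j/y_j|}.
\]
Taking expectations and cancelling $\hat\rho_j(\xi)$, we find that $\rho_\sigma$ and $\rho'_\sigma$ have the same $j$-th marginal. The translation is therefore zero, and $\mu=\nu$.

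For the second claim, let the first coordinate be $e^J$, where $J$ is a Bernoulli variable with parameter $1/3$ under $\mu$ and $2/3$ under $\nu$. Let the other coordinates be independent and uniform on $[0,1]$. No scaling maps $\mu$ to $\nu$. However, $J_2-J_1$ has the same law in both cases, so every scale invariant kernel of two points has the same expectation. Lemma \ref{lem:kernel} gives $\D(\mu,\nu)=0$.
\end{proof}

\subsection{The Cholesky Whitening of a Batch}

Let $B$ be the group of lower triangular matrices with positive diagonal. For positive definite $\Sigma$, let $\chol(\Sigma)$ be the unique $b\in B$ with $bb^T=\Sigma$. Then $\chol(b\Sigma b^T)=b\chol(\Sigma)$ for $b\in B$. Hence
\[
\Phi^{ch}(\bx)=\chol(\bx\bx^T)^{-1}\bx\quad\text{if $\bx$ has rank $n$},\qquad\Phi^{ch}(\bx)=0\quad\text{otherwise},
\]
is a bounded normalization for $B$. It is the Gram--Schmidt orthonormalization of the rows of $\bx$.

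\begin{theorem}\label{thm:chol}
With batch size $4n$, the normalization $\Phi^{ch}$ is complete for $B$ on $\PP_{\exp}$. The group $B$ is not admissible with batch size $n$, even on $\PP_c$.
\end{theorem}

\begin{proof}
We use the frame $A=\GL(n)$, $\kappa(\bx)=\chol(\bx\bx^T)$, and the homomorphism $\chi(b)=(\log b_{jj})_j$. Its kernel is the group $U$ of lower triangular matrices with unit diagonal, and $e^{\tau_j}\le|\bx|$. The map $\Phi_{4n}$ of \eqref{eq:frame} is a function of $\Phi^{ch}$. If $\mu,\nu\in\PP_{\exp}$ give the same law to $\Phi^{ch}$, Lemma \ref{lem:scales} with $k=3n$ thus provides, after a change of $\nu$ within its orbit, a coupling $\bY=h\bX$ with $h\in U$.

For $\bx\in A$, set $u(\bx)=\kappa(\bx)\diag(\kappa(\bx))^{-1}\in U$. Then $u(h\bx)=hu(\bx)$ for $h\in U$. For small $\delta>0$, the $U$-invariant set $A_\delta=\{\bx\in A:\min_j\kappa(\bx)_{jj}\ge\delta\}$ has positive probability under both laws, and $|u(\bx)|\le|\bx|/\delta$ on it. Let $u_1,u_2,u_3$ be independent copies of $u$ under $\mu^{\otimes n}(\cdot\,|A_\delta)$, and define $v_1,v_2,v_3$ in the same way from $\nu$. These matrices have all moments. So do their inverses, since inversion is a polynomial map on $U$.

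Condition the coupling first on the event that all three blocks lie in $A_\delta$, and then on the event that the first block does. Each event is the same for $\bX$ and for $\bY$. We obtain the equalities in law
\begin{equation}\label{eq:uv}
(u_1^{-1}u_2,\,u_1^{-1}u_3)\overset d=(v_1^{-1}v_2,\,v_1^{-1}v_3),\qquad u_1^{-1}X\overset d=v_1^{-1}Y,
\end{equation}
where $X\sim\mu$ is independent of $u_1$ and $Y\sim\nu$ is independent of $v_1$.

For $j\ge0$, let $M_j=\E[u_1^{\otimes j}]$ and $C_j=\E[(u_1^{-1})^{\otimes j}]$, and define $M_j',C_j'$ from $v_1$. In the lexicographic basis, these matrices are triangular with unit diagonal, so they are invertible. The first equality in \eqref{eq:uv} gives
\[
C_{i+j}(M_i\otimes M_j)=C'_{i+j}(M'_i\otimes M'_j),\qquad i,j\ge0 .
\]
Set $w_j=(C_j')^{-1}C_j$. The case $j=0$ gives $M_i'=w_iM_i$, and the general case then gives $w_{i+j}=w_i\otimes w_j$. Thus $w_j=w_1^{\otimes j}$, where $w_1\in U$. The second equality in \eqref{eq:uv} now yields
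\[
\E[Y^{\otimes j}]=w_j\,\E[X^{\otimes j}]=\E[(w_1X)^{\otimes j}]\qquad\text{for all }j .
\]
Laws in $\PP_{\exp}$ are determined by their moments, so $\nu=w_1\mu$.

For the lower bound, let $\mu$ and $\nu$ be products of symmetric, compactly supported densities of variance one that differ only in the last factor. If $\nu=b\mu$ with $b\in B$, then $bb^T=\Id$ and $b=\Id$; hence $\nu\notin B\mu$. A batch of size $n$ is almost surely invertible. Its first $n-1$ rows determine $\Phi^{ch}(\bx)$ up to the sign of the last row, and by symmetry this sign is conditionally uniform. Hence every $B$-invariant kernel has the same expectation under $\mu$ and $\nu$, and Lemma \ref{lem:kernel} applies.
\end{proof}

\subsection{Comparing the Whitening Processes}

We consider whitening processes based on the covariance \cite{KLS}. These have the form $\Sw(\mu)=W(\Sigma_\mu)\mu$, where $W(\Sigma)\Sigma W(\Sigma)^T=\Id$ for every positive definite $\Sigma$. No regularity of $W$ is assumed. The process is \emph{scale stable} if $W(Q\Sigma Q)Q=W(\Sigma)$ for all positive diagonal $Q$. It is of \emph{Cholesky type} if
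\[
W(\Sigma)=O\,\chol(\Pi\Sigma\Pi^T)^{-1}\,\Pi
\]
for a fixed orthogonal matrix $O$ and a fixed permutation matrix $\Pi$. The upper triangular convention of Ref.~\cite{ABGT} corresponds to reversing the coordinates.

\begin{definition}
A whitening process $\Sw$ is \emph{admissible on $\PP$} if there is a divergence on $\PP$ that depends only on $(\Sw(\mu),\Sw(\nu))$, vanishes only when $\Sw(\mu)=\Sw(\nu)$, and has an unbiased gradient with some batch size.
\end{definition}

The relation $\Sw(\mu)=\Sw(\nu)$ need not come from a group. We show that admissibility forces it to do so.

\begin{theorem}\label{thm:whitening}
A scale stable whitening process based on the covariance is admissible on $\PP_c$, or on $\PP_{\exp}$, if and only if it is of Cholesky type. In this case the batch size $4n$ suffices. If $n\ge2$, no such process is admissible on $\PP_2$.
\end{theorem}

\begin{proof}
For a process of Cholesky type, $\Sw(\mu)=\Sw(\nu)$ holds exactly when $\nu\in(\Pi^TB\Pi)\mu$. Theorem \ref{thm:chol} gives admissibility on $\PP_c$ and $\PP_{\exp}$. For $n\ge2$ this group contains a shear, so Theorem \ref{thm:necessary}(iii) excludes $\PP_2$. It remains to prove that a scale stable process admissible on $\PP$ is of Cholesky type. Let $\D$ be the corresponding divergence, and let $F\in\FF_\D$ have kernel $L$.

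Scale stability gives $\Sw(t\mu)=\Sw(\mu)$, where $t\mu$ is the dilation of $\mu$ by $t>0$. By Lemma \ref{lem:kernel}, $L$ is invariant under dilations and bounded near the origin. Hence $L$ is bounded, and $F$ is continuous in total variation.

Set $T(\Sigma)=W(\Id)^{-1}W(\Sigma)$. Since $W(\Id)$ is orthogonal, the law $T(\Sigma_\mu)\mu$ has identity covariance and the same whitening as $\mu$. Therefore $F(T(\Sigma_\mu)\mu)=F(\mu)$. We claim that, in fact,
\begin{equation}\label{eq:decouple}
F(T(\Sigma)\mu)=F(\mu)\qquad\text{for every positive definite $\Sigma$ and every }\mu\in\PP .
\end{equation}
Suppose first that $\Sigma-\Sigma_\mu$ is positive definite. Choose $\rho_\epsilon\in\PP_c$ with the mean of $\mu$ and with covariance $\Sigma_\mu+(\Sigma-\Sigma_\mu)/\epsilon$. The law $\mu_\epsilon=(1-\epsilon)\mu+\epsilon\rho_\epsilon$ has covariance $\Sigma$, so $F(T(\Sigma)\mu_\epsilon)=F(\mu_\epsilon)$. Letting $\epsilon\to0$ gives \eqref{eq:decouple}. For general $\Sigma$, apply this to $t^2\Sigma$ with $t$ large, and use $T(t^2\Sigma)=t^{-1}T(\Sigma)$ and invariance under dilations.

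Let $G$ be the closure in $\GL(n)$ of the group generated by the matrices $T(\Sigma)$. By \eqref{eq:decouple} and continuity, $F(g\mu)=F(\mu)$ for all $F\in\FF_\D$ and $g\in G$, whenever $\mu$ has a density. Take a rigid $\mu$ with identity covariance, and an orthogonal $g\in G$. Lemma \ref{lem:kernel}(iii) gives $\D(\mu,g\mu)=0$. Thus $W(\Id)g\mu=W(\Id)\mu$, and $g=\Id$.

The action $\Sigma\mapsto g\Sigma g^T$ of $G$ on positive definite matrices is transitive, because $T(\Sigma)$ sends $\Sigma$ to $\Id$. We have just shown that the stabilizer of $\Id$ is trivial. So the Lie group $G$ is diffeomorphic to the positive definite cone; in particular, it is connected and has dimension $n(n+1)/2$. It also contains $T(Q^2)=Q^{-1}$ for all positive diagonal $Q$.

The Lie algebra of $G$ thus contains the diagonal matrices and is stable under commutation with them. Hence it is spanned by them and by some off-diagonal matrix units $e_{ij}$. It cannot contain both $e_{ij}$ and $e_{ji}$, whose difference generates rotations. By the dimension count, it contains exactly one from each pair. Since $[e_{ij},e_{jk}]=e_{ik}$ for distinct $i,j,k$, these choices define a total order on the coordinates. Therefore $G=\Pi^TB\Pi$ for a permutation matrix $\Pi$. Uniqueness of the Cholesky factor gives $T(\Sigma)=\Pi^T\chol(\Pi\Sigma\Pi^T)^{-1}\Pi$, which concludes the proof.
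\end{proof}

\begin{remark}
For the ZCA-cor whitening, $W(\Id)=\Id$ and $W(P)=P^{-1/2}$ for every correlation matrix $P$. If $P\ne\Id$, this matrix is symmetric and not diagonal, so it is not triangular in any order of the coordinates. Hence, for $n\ge2$, the ZCA-cor whitening is admissible on none of the three classes.
\end{remark}

\subsection{Comparing with the Wasserstein Distance}

Two divergences are called equivalent in Ref.~\cite{ABGT} if each is bounded by a constant times a positive power of the other. To conclude, we show that this last requirement cannot be added. Let
\[
\KK=\{\mu\in\PP_c:\ \operatorname{supp}\mu\subset[1,25]^n,\ \Sigma_\mu\ge\Id\},
\]
where the constants are chosen for convenience. Let $\overline W_1(\mu,\nu)$ be the $1$-Wasserstein distance between the laws obtained by dividing each coordinate by its standard deviation.

\begin{theorem}\label{thm:wass}
The following statements hold.
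\begin{enumerate}[label=(\roman*)]
\item There is a constant $C_n$ such that, for all $\mu,\nu\in\KK$,
\[
\overline W_1(\mu,\nu)\le\frac{C_n}{\log\big(2+1/\D_{sc}(\mu,\nu)\big)} .
\]
\item Let $\D$ be a scale invariant divergence on $\PP$ that is bounded on $\KK\times\KK$ and has an unbiased gradient with some batch size. Then there are $c,C>0$ and $\mu_k,\nu_k\in\KK$ such that, for all large $k$,
\[
\overline W_1(\mu_k,\nu_k)\ge\frac ck,\qquad\D(\mu_k,\nu_k)\le Ce^{-ck}.
\]
\item Let $\Sw$ be a scale stable whitening process based on the covariance. No scale invariant divergence on $\PP$ with an unbiased gradient is equivalent to $W_1(\Sw(\mu),\Sw(\nu))$, even on $\KK$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Here $C$ denotes constants that depend only on $n$. Set $\delta=\D_{sc}(\mu,\nu)^{1/2}$, which is bounded; by Theorem \ref{thm:three} we may assume $\delta>0$. For $X\sim\mu$, let $V=\log X-\E\log X$, coordinate by coordinate, and set $M_\mu(s)=\E e^{s\cdot V}$. For $s\in\R^n$ we have $1\le M_\mu(s)\le e^{C|s|}$. With three independent copies of $V$,
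\begin{align*}
a_\mu(s)&:=\E\, e^{s\cdot(V_1-V_2)}=M_\mu(s)M_\mu(-s),\\
b_\mu(s)&:=\E\big[(V_1-V_3)e^{s\cdot(V_1-V_2)}\big]=\nabla M_\mu(s)\,M_\mu(-s).
\end{align*}
The differences $V_i-V_j$ are logarithms of ratios of entries of $\Phi^{sc}$, and these entries lie in $[1/(25\sqrt3),1]$. After a fixed cutoff, both integrands are therefore smooth compactly supported functions of $\Phi^{sc}$, with $H^{(3n+1)/2}$ norm at most $Ce^{C|s|}$. By \eqref{eq:energy} and the Cauchy--Schwarz inequality,
\[
|a_\mu(s)-a_\nu(s)|+|b_\mu(s)-b_\nu(s)|\le Ce^{C|s|}\delta .
\]
Now $\nabla\log M_\mu=b_\mu/a_\mu$ and $a_\mu\ge1$. Integrating from the origin, we obtain $|M_\mu(s)-M_\nu(s)|\le Ce^{C|s|}\delta$.

Let $\tilde\mu$ be the law of $e^V$, a rescaling of $\mu$ supported in $[1/25,25]^n$, and define $\tilde\nu$ likewise. The moment of $\tilde\mu$ with multi-index $\alpha$ is $M_\mu(\alpha)$. By Jackson's theorem \cite{Timan}, a $1$-Lipschitz function that vanishes at a corner of this cube is within $C/k$ of a polynomial of degree at most $k$ in each variable. This polynomial is bounded by $C$ on the cube. Expanding it in Chebyshev polynomials shows that the moduli of its monomial coefficients sum to at most $e^{Ck}$. Kantorovich duality gives
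\[
W_1(\tilde\mu,\tilde\nu)\le\frac Ck+Ce^{Ck}\delta,\qquad k\ge1 .
\]
The coordinate variances of $\tilde\mu$ and $\tilde\nu$ are at least $25^{-2}$ and differ by at most $CW_1(\tilde\mu,\tilde\nu)$. Thus $\overline W_1(\mu,\nu)\le CW_1(\tilde\mu,\tilde\nu)$. For small $\delta$, we take for $k$ the integer part of a small multiple of $\log(1/\delta)$. For the other values, the claim follows from the boundedness of $\overline W_1$ on $\KK$.

(ii) Let $w$ be the binomial law with parameters $k$ and $1/2$, so that $|\hat w(s)|=|\cos(s/2)|^k$. Let the first coordinate be $\exp(J/k+2\beta)$, where $J$ has law $w_+$ under $\mu_k$ and $w_-$ under $\nu_k$, and $\beta$ is an independent fair Bernoulli variable. Let the other coordinates be independent and uniform on $\{1,25\}$. The first coordinate lies in $[1,e^3]$ and has variance at least $(e^2-1)^2/4$, so $\mu_k,\nu_k\in\KK$.

The integer $J+2k\beta$ is even under $\mu_k$ and odd under $\nu_k$. Hence the supports of the two first marginals are at distance at least $1/k$. Moreover,
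\[
\sum_jw_\pm(j)e^{rj/k}=\Big(\frac{1+e^{r/k}}2\Big)^k\pm\Big(\frac{1-e^{r/k}}2\Big)^k,\qquad r=1,2,
\]
so their standard deviations differ by $O(2^{-k})$. It follows that $\overline W_1(\mu_k,\nu_k)\ge1/(25k)-O(2^{-k})$.

Let $N$ be the batch size, and set $F(\lambda)=\D(\lambda,\nu_k)-\D(\lambda,\mu_k)$. If a finite combination $\sum_ic_i\lambda_i^{\otimes N}$ with $\lambda_i\in\PP$ vanishes, then \eqref{eq:unbiased}, along the segment from $\mu_k$ to $\nu_k$, gives $\sum_ic_iF(\lambda_i)=0$. Thus $F(\lambda)=\Lambda(\lambda^{\otimes N})$ for a scale invariant linear functional $\Lambda$ on the span of these tensor powers.

For a batch $\bx$, let $\sigma_\bx$ be the symmetrization of $\delta_\bx$, and let $\eta_S$ be the empirical measure of $(x_i)_{i\in S}$. The polarization formula reads
\[
\sigma_\bx=\frac1{N!}\sum_{\emptyset\ne S\subset\{1,\dots,N\}}(-1)^{N-|S|}\,|S|^N\,\eta_S^{\otimes N}.
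\]
Let $\rho$ be uniform on $\{1,25\}^n$. The measure $\eta_S^{\otimes N}$ is the value at $t=1$ of the polynomial $(t\eta_S+(1-t)\rho)^{\otimes N}$. It is therefore a fixed linear combination of the values at $N+1$ fixed points of $[0,1/2]$. At these points the mixtures belong to $\PP_c$, and they belong to $\KK$ if all $x_i\in[1,25]^n$. Hence $L(\bx)=\Lambda(\sigma_\bx)$ is well defined and scale invariant, and on such batches it is bounded by a constant independent of $k$.

For finitely supported $\lambda\in\KK$, linearity gives $F(\lambda)=\int L\,d\lambda^{\otimes N}$. By scale invariance, $L$ depends on $J_1,\dots,J_N$ only through their differences, which take at most $(2k+1)^{N-1}$ values. Estimate \eqref{eq:parity} now yields
\[
\D(\mu_k,\nu_k)\le F(\mu_k)-F(\nu_k)\le C(2k+1)^{N-1}\cos^k\Big(\frac\pi{2N}\Big),
\]
which decays exponentially.

(iii) The whitened Wasserstein distance is bounded on $\KK\times\KK$, so an equivalent divergence is bounded there too, and (ii) applies. For diagonal $\Sigma$, scale stability gives $W(\Sigma)=W(\Id)\Sigma^{-1/2}$. Thus $W_1(\Sw(\mu_k),\Sw(\nu_k))=\overline W_1(\mu_k,\nu_k)\ge c/k$, and no positive power of this quantity is exponentially small.
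\end{proof}

\begin{remark}\label{rem:gap}
Section 8.2.3 of Ref.~\cite{ABGT} states that whitening preserves unbiased gradients. The argument there identifies two different measures: the empirical measure of samples whitened with the true covariance, and the whitening of the empirical measure. It is valid when the true covariance is supplied, but the conclusion fails for statistics of the batch alone. For $n=1$, the Energy Distance $\EE^2$ is twice the squared $L^2$ distance between distribution functions. By the Cauchy--Schwarz inequality, $\EE^2(\Sw(\mu),\Sw(\nu))\ge\frac2{25}\overline W_1(\mu,\nu)^2$ on $\KK$, and the left-hand side is bounded there. By Theorem \ref{thm:wass}(ii), it has no unbiased gradient with any batch size. Points of nondifferentiability are not the cause: the proof of (ii) only needs $\theta\mapsto\D(\mu,\nu_\theta)$ to be absolutely continuous along mixtures, with \eqref{eq:unbiased} holding, for each $\mu$, at almost every $\theta$.
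\end{remark}

\begin{thebibliography}{99}

\bibitem{ABGT} G. Auricchio, G. Brigati, P. Giudici and G. Toscani, From kinetic theory to AI: a rediscovery of high-dimensional divergences and their properties, arXiv:2507.11387 (2025).

\bibitem{BBE} A. Balanov, T. Bendory and D. Edidin, Orbit recovery under the rigid motions group, arXiv:2512.07405 (2025).

\bibitem{Ball} K. Ball, Ellipsoids of maximal volume in convex bodies, \emph{Geom. Dedicata} \textbf{41} (1992) 241--250.

\bibitem{Bellemare} M. G. Bellemare, I. Danihelka, W. Dabney, S. Mohamed, B. Lakshminarayanan, S. Hoyer and R. Munos, The Cramer distance as a solution to biased Wasserstein gradients, arXiv:1705.10743 (2017).

\bibitem{Binkowski} M. Bi\'nkowski, D. J. Sutherland, M. Arbel and A. Gretton, Demystifying MMD GANs, \emph{Int. Conf. on Learning Representations} (2018).

\bibitem{CW} D. Chazan and B. Weiss, Higher order autocorrelation functions as translation invariants, \emph{Information and Control} \textbf{16} (1970) 378--383.

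\bibitem{ES} D. Edidin and M. Satriano, Orbit recovery for band-limited functions, arXiv:2306.00155 (2023).

\bibitem{Fatras} K. Fatras, Y. Zine, S. Majewski, R. Flamary, R. Gribonval and N. Courty, Minibatch optimal transport distances; analysis and applications, arXiv:2101.01792 (2021).

\bibitem{Halmos} P. R. Halmos, The theory of unbiased estimation, \emph{Ann. Math. Statist.} \textbf{17} (1946) 34--43.

\bibitem{JK} P. Jaming and M. N. Kolountzakis, Reconstruction of functions from their triple correlations, \emph{New York J. Math.} \textbf{9} (2003) 149--164.

\bibitem{John} F. John, Extremum problems with inequalities as subsidiary conditions, in \emph{Studies and Essays Presented to R. Courant} (Interscience, 1948) 187--204.

\bibitem{KLR} A. M. Kagan, Yu. V. Linnik and C. R. Rao, \emph{Characterization Problems in Mathematical Statistics} (Wiley, 1973).

\bibitem{Kakarala} R. Kakarala, The bispectrum as a source of phase-sensitive invariants for Fourier descriptors: a group-theoretic approach, \emph{J. Math. Imaging Vision} \textbf{44} (2012) 341--353.

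\bibitem{KLS} A. Kessy, A. Lewin and K. Strimmer, Optimal whitening and decorrelation, \emph{Amer. Statist.} \textbf{72} (2018) 309--314.

\bibitem{Knapp} A. W. Knapp, \emph{Lie Groups Beyond an Introduction}, 2nd edn. (Birkh\"auser, 2002).

\bibitem{Kotlarski} I. Kotlarski, On characterizing the gamma and the normal distribution, \emph{Pacific J. Math.} \textbf{20} (1967) 69--76.

\bibitem{Lam} T. Y. Lam, \emph{A First Course in Noncommutative Rings}, 2nd edn. (Springer, 2001).

\bibitem{Mackey} G. W. Mackey, Induced representations of locally compact groups I, \emph{Ann. of Math.} \textbf{55} (1952) 101--139.

\bibitem{Prokhorov} Yu. V. Prokhorov, On a characterization of a class of probability distributions by distributions of some statistics, \emph{Theory Probab. Appl.} \textbf{10} (1965) 438--445.

\bibitem{Rukhin} A. L. Rukhin, Invariant statistics and characterizations of probability distributions, \emph{Theory Probab. Appl.} \textbf{20} (1976) 584--598.

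\bibitem{Salimans} T. Salimans, H. Zhang, A. Radford and D. Metaxas, Improving GANs using optimal transport, \emph{Int. Conf. on Learning Representations} (2018).

\bibitem{Small} C. G. Small, Characterization of type from maximal invariant spectra, \emph{Ann. Statist.} \textbf{11} (1983) 979--983.

\bibitem{SR} G. J. Sz\'ekely and M. L. Rizzo, Energy statistics: a class of statistics based on distances, \emph{J. Statist. Plann. Inference} \textbf{143} (2013) 1249--1272.

\bibitem{Timan} A. F. Timan, \emph{Theory of Approximation of Functions of a Real Variable} (Pergamon, 1963).

\bibitem{ZK} A. A. Zinger and A. M. Kagan, A note on the problem of reconstructing the type of a distribution, \emph{Theory Probab. Appl.} \textbf{21} (1977) 389--392.

\end{thebibliography}

\end{document}
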